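# Average Affinity Clustering: Round Lower Bounds for Comparison–Addition Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Affinity clustering builds a hierarchy by repeatedly joining every cluster to its best neighbor. Bateni et al. showed how to run it in $O(\log n)$ MapReduce rounds with a distributed hash table (DHT) and in $O(\log^2 n)$ rounds without one. We prove matching lower bounds for its average-linkage variant. They apply to randomized algorithms that use polynomially many machines and handle weights by addition, subtraction and comparison, as the known implementation does.

With a DHT, $\Omega(\log n)$ rounds are necessary for space $n^{1-\delta}$ and polynomially many operations per machine. This bound uses no conjecture. Without a DHT, and with space and operations per round at most $n^{1/40}$ per machine, the problem needs $\Omega(\log n)$ *times* as many rounds as distinguishing one cycle from two. This is $\Omega(\log^2 n)$ under the non-uniform version of the one-versus-two-cycles conjecture. The hard instances have rational weights of polynomial bit length. For weights of $O(\log^2 n)$ bits, we show that the problem is $\mathsf{TC}^1$-hard.

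## 1 Introduction

Hierarchical clustering is routinely applied to graphs that are too large for one machine, and the main cost on such graphs is the number of communication rounds. Affinity clustering [1] was designed for this setting. In each *phase*, every cluster picks its most similar neighbor and the picked edges are contracted. There are at most $\log n$ phases. A contraction takes $O(\log n)$ rounds of MapReduce, or a constant number with a DHT. Multiplying gives the bounds $O(\log^2 n)$ and $O(\log n)$ of [1, Theorem 11].

That argument applies to single, complete and average affinity alike, and it looks wasteful. An algorithm need not follow the phases. It could start one contraction before the previous one ends, or it could skip phases altogether. For single affinity, for example, the hierarchy can be read off a minimum spanning tree [1, Theorem 9].

We show that for *average* affinity no such strategy helps, provided that the algorithm only adds, subtracts and compares weights and, without a DHT, that the cycles conjecture holds. Computation on discrete data is unrestricted. The bounds hold already for deciding whether two given vertices are together when two clusters remain. Our contribution has three parts.

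First, we show that two phases of average affinity can evaluate a layer of linear threshold gates and then follow long paths that the gates select. This gives $\mathsf{TC}^1$-hardness with short weights (Corollary 2).

Second, we prove that $\Omega(\log n)$ rounds are needed with a DHT (Theorem 3). This holds for space $n^{1-\delta}$, for any fixed $\delta>0$, with any polynomial number of machines and local operations.

Third, we prove that without a DHT the costs of the phases add up (Theorem 8). An $R$-round algorithm with space and operations per round at most $n^{1/40}$ yields an ordinary non-uniform algorithm that distinguishes one cycle from two in $O(R/\log n)$ rounds. The non-uniform cycles conjecture then gives $R=\Omega(\log^2 n)$.

**Scope.** The two round lower bounds concern exact average affinity with long weights. They do not cover single or complete affinity, or algorithms that multiply weights together or read their bits directly. Some restriction of this kind is to be expected. With short weights, a superconstant lower bound would separate $\mathsf{NC}^1$ from $\mathsf P$ [17], and a superlogarithmic one would separate $\mathsf{NC}^2$ from $\mathsf P$ [9].

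## 2 Related Work

Two lines of research are closest to ours. The first concerns the hardness of hierarchical clustering. The classical average-linkage algorithm, which merges one pair at a time, is $\mathsf P$-complete [8] and is $\mathsf{CC}$-hard on trees [3]. Those reductions use long sequences of dependent merges, which affinity does not have. We borrow from [3] the use of leaves to control cluster sizes. Single linkage needs $\Omega(\log n)$ rounds under the cycles conjecture [18]. The same conditional bound is immediate for computing an affinity hierarchy, whose top level gives the connected components. We know of no stronger earlier bound for affinity.

The second line concerns general lower bounds for massively parallel computation (MPC). The unconditional bounds of Roughgarden, Vassilvitskii and Wang [17] are constant when the local space is polynomial. So are their extensions [5] to the adaptive model [4], which formalizes DHTs. The cycles conjecture gives $\Omega(\log n)$ for many graph problems [13]. Larger bounds are known for functions built from a random oracle [6], and for distance-oracle problems with limited total space [19]. The comparison–addition model is standard for real-weighted graphs [15], and Mulmuley [12] proved parallel lower bounds by excluding bit operations.

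Our proofs use some familiar ideas. Revealing one random vector per parallel step comes from lower bounds for convex optimization [14, 2]. The hard weights behave like time-lock puzzles [16], although no cryptographic assumption is involved. The last step is a hybrid argument [10], and we encode cycles by permutations in the manner of Cook and McKenzie [7].

## 3 Average Affinity Clustering

Logarithms are in base two, and $[k]=\{1,\dots,k\}$.

**The clustering.** The input is an $n$-vertex graph with nonnegative similarities $w$, where a missing edge has weight zero. For disjoint clusters $X$ and $Y$, let
$$\operatorname{sim}(X,Y)=\frac{1}{|X||Y|}\sum_{x\in X,\,y\in Y}w(x,y).$$
We start from singletons. In a phase, each cluster $X$ picks the cluster $Y\ne X$ that maximizes $\operatorname{sim}(X,Y)$. The connected components of the picks become the new clusters.

The problem SAME-CLUSTER asks whether two given vertices are in the same cluster when two clusters remain. We require a correct answer only if some phase ends with exactly two clusters and every pick until then is unique. Thus tie-breaking plays no role.

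**Distances.** If all similarities are at most $U$, then $2U-w(x,y)$, for $x\neq y$, defines a metric. Picking the smallest average distance in this metric gives the same hierarchy.

## 4 Computational Properties of Average Affinity

We begin with the kind of computation that affinity can carry out.

**Definition 1** (Routing program). *A routing program has $h$ stages of $m$ blocks each, a length $\ell$ and a width $W$. Each stage has $q=m\ell W^2$ gates, indexed by $g=(a,s,p,p')\in[m]\times[\ell]\times[W]^2$. Gate $g$ has a threshold $y_g\in[-1,1]$ and a vector $z_g\in\mathbb R_{\ge0}^m$ whose entries sum to at most $1$.*

*Let $u^0=0\in\{0,1\}^m$. A gate $g$ of stage $i$ fires if $y_g>\langle u^{i-1},z_g\rangle$. The program is valid if equality never occurs and, in each stage and for each $(a,s)$, the pairs $(p,p')$ of the firing gates form a permutation $\pi_{a,s}$ of $[W]$. The output $u^i\in\{0,1\}^m$ of stage $i$ has $u^i_a=1$ exactly when $\pi_{a,\ell}\circ\dots\circ\pi_{a,1}(1)=1$.*

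A *form* is an affine expression in the variables $y_g$ and $z_{g,a}$. Its *norm* is the sum of the absolute values of its coefficients, including the constant term.

**Lemma 1.** *Let $n\ge64\cdot2^{10h}q$. There is a graph with $n$ vertices, at most $n+hq(m+4)$ edges and two marked vertices, whose weights are integer forms of norm at most $n^{6h+12}$. The graph and the forms depend only on $n,h,m,\ell,W$. For every valid program, all picks in the first $2h+1$ phases are unique and exactly two clusters then remain. The marked vertices are then together if and only if $u^h_1=1$.*

The difficulty is that every cluster must merge in every phase. We therefore keep each gadget occupied with internal merges until it is needed. Edges that a gadget declines remain in the graph, and we weaken them by enlarging the cluster at their other end. All proofs are in the appendix.

**Corollary 2.** *SAME-CLUSTER with weights of $O(\log^2 n)$ bits is hard for logspace-uniform $\mathsf{TC}^1$ under logspace reductions.*

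## 5 Distributed Lower Bounds

**Theoretical Model.** There are $P$ machines with $S$ cells each. A cell holds either a *word* of $O(\log n)$ bits or a real number. The weights arrive in real cells, and the initial layout depends only on the unweighted graph and the marked vertices.

In a round, a machine performs arbitrary non-uniform computation on words, using shared random coins. It also performs at most $T$ *operations* on real cells. An operation writes $0$ or $1$, copies, adds, subtracts, or *tests* whether a number is negative, zero or positive. Between rounds, each machine sends and receives at most $S$ cells, including those it keeps.

With a *DHT*, a machine may also adaptively read any machine's cells as they stood at the start of the round. It may read any number of words. It may access at most $S$ real cells that predate the round, including its own.

We call these *comparison–addition algorithms*. The resource bounds must hold for all weights. The output is a word and must be correct with probability at least $2/3$. An *ordinary* MPC algorithm has words only and no DHT.

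The upper bounds of [1, Theorem 11] hold in this model whenever $S,T\ge n^{\Omega(1)}$. Sorting the edges by cluster pair and aggregating them takes $O(1)$ rounds [11]. Two averages are compared by cross-multiplying with the integer cluster sizes, which takes $O(\log n)$ additions. Contraction involves only words.

### 5.1 Logarithmic Lower Bound With a DHT

**Theorem 3.** *Fix $\delta\in(0,1)$ and a positive integer $C$. For all large $n$, every comparison–addition algorithm for SAME-CLUSTER with a DHT, $S\le n^{1-\delta}$ and $P,T\le n^C$ needs at least $\lfloor(\delta/40)\log n\rfloor$ rounds.*

We hide the permutations of stage $i$ in the last digits of the weights. The earlier digits cancel in the expression $y_g-\langle u^{i-1},z_g\rangle$. Without knowing $u^{i-1}$, an algorithm can cancel only about $S$ digits per round.

The following setup serves both lower bounds. Fix an $R$-round algorithm and parameters satisfying
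$$R\le\log^2n,\qquad P,T\le n^C,\qquad m\ge S\log^4n,\qquad n\ge64\cdot2^{10h}q,\tag{1}$$
with $n$ large in terms of $C$. Put
$$D=RS,\qquad M=n^{C+4},\qquad H=n^{6h+13}\,2^{RT},\qquad K=2HmM.$$
Note that $D\le n$ and $hq\le n$.

**Definition 2** (Locked weights). *Give each stage $i$ a key $\kappa^i\in\{0,1\}^m$ and pads $v^i_1,\dots,v^i_D\in[M]^m$. Give each gate a secret $b_g\in\{-1,1\}$. Assign the $hq$ gates distinct offsets $o_g\in\{0,D+1,\dots,(hq-1)(D+1)\}$. For a gate $g$ of stage $i$, set*
$$z_g=\sum_{k=1}^D K^{-(o_g+k)}v^i_k,\qquad y_g=\langle\kappa^i,z_g\rangle+b_gK^{-(o_g+D+1)}.$$

These numbers lie in the ranges of Definition 1. We run the algorithm on the graph of Lemma 1 with these numbers, whether or not the program is valid. If $\kappa^i=u^{i-1}$, then $g$ fires exactly when $b_g=1$.

All gates of a stage share their pads. Consequently, the input depends on $\kappa^i$ only through the short *hint*
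$$\big(\langle\kappa^i,v^i_1\rangle,\dots,\langle\kappa^i,v^i_D\rangle\big).$$
The distinct offsets prevent the digits of one gate from cancelling those of another.

**Digits.** Track the algorithm symbolically. Every real cell holds an integer form
$$F=c_0+\sum_g\big(c_gy_g+\langle c'_g,z_g\rangle\big).$$
Its norm is at most $H$, because an operation at most doubles the largest norm available to a machine. For $g$ in stage $i$, let $d_g(F)=c'_g+c_g\kappa^i$. The value of $F$ is $\sum_j\phi_j(F)K^{-j}$, where the *digits* are
$$\phi_0(F)=c_0,\qquad\phi_{o_g+k}(F)=\langle d_g(F),v^i_k\rangle\quad(k\in[D]),\qquad\phi_{o_g+D+1}(F)=c_gb_g.$$
The map $\phi$ is linear, and we extend it to forms with rational coefficients.

The *lead* of $F$ is the position of its first nonzero digit, if there is one. It does not depend on the secrets. The digits of a form in a cell are integers of absolute value at most $HmM<K-1$. Hence **a test returns the sign of the digit at the lead**, or zero if there is no lead.

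**Definition 3.** *A test opens stage $i$ if its lead is $o_g+D+1$ for a gate $g$ of stage $i$. Let $\tau_i$ be the first round with such a test, or $\infty$ if there is none. A form names $\kappa\in\{0,1\}^m$ at stage $i$ if $c_g\ne0$ and $c'_g=-c_g\kappa$ for some gate $g$ of that stage.*

Two runs with the same coins *agree* before round $t$ if all their tests before that round have the same outcomes. They then start round $t$ with the same words and the same forms in all cells.

The next three lemmas say that an unopened stage has no influence, that opening a stage requires its key, and that few keys can be found by guessing.

**Lemma 4.** *Fix the coins, pads and keys. If two secret vectors differ only in stage $i$, then their runs have the same $\tau_i$ and agree before round $\tau_i$.*

**Lemma 5.** *Fix the coins, keys and secrets, and choose the pads independently and uniformly. With probability at least $1-n^{-2}$, for every $i$, every test that opens stage $i$ names $\kappa^i$ at that stage.*

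**Lemma 6.** *Fix $i$, the coins, the pads, all keys except $\kappa^i$, and a secret vector $b^\circ$. Call $\kappa$ exposed if, with $\kappa^i=\kappa$, there are a secret vector $b$ and a round $t$ such that*

- *the runs with $b$ and $b^\circ$ agree before round $t$, and*
- *in round $t$, the run with $b$ tests a form that names $\kappa$ at stage $i$.*

*At most $2^{m/2}$ keys are exposed.*

**The hard distribution.** Let $\mathcal D_0$ and $\mathcal D_1$ be distributions on sequences of $\ell$ permutations of $[W]$. We require that the composition always fixes $1$ under $\mathcal D_1$ and never does under $\mathcal D_0$.

Choose the pads and $u^1,\dots,u^h\in\{0,1\}^m$ independently and uniformly. Draw the permutations of block $a$ in stage $i$ independently from $\mathcal D_{u^i_a}$. The secrets *encode* these permutations: $b_{(a,s,p,p')}=1$ exactly when $\pi_{a,s}(p)=p'$. Finally, set $\kappa^i=u^{i-1}$, with $u^0=0$. By induction, the program is valid and its outputs are the chosen vectors $u^i$.

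**Lemma 7.** *On the hard distribution, an algorithm for SAME-CLUSTER has $\tau_1<\tau_2<\dots<\tau_h\le R$ with probability at least $1/4$.*

In particular $R\ge h$, and Theorem 3 follows by choosing the parameters.

### 5.2 Squared-Logarithmic Lower Bound Without a DHT

For even $L$, let $\operatorname{cyc}_\beta(L)$ be the least number of rounds in which an ordinary MPC algorithm distinguishes one $L$-cycle from two $(L/2)$-cycles. The algorithm may be randomized and non-uniform, and it has $L^\beta$ machines of $\sqrt L$ words each. Pointer doubling gives $\operatorname{cyc}_\beta(L)=O(\log L)$ for $\beta\ge2$.

The *non-uniform cycles conjecture* states that $\operatorname{cyc}_\beta(L)=\Omega(\log L)$ for every fixed $\beta$. See [17, 13] for background; the version in [13] is uniform.

**Theorem 8.** *For every positive integer $C$ there are $\beta,c>0$ such that the following holds for all large $n$. Every comparison–addition algorithm for SAME-CLUSTER without a DHT, with $S,T\le n^{1/40}$ and $P\le n^C$, needs at least*
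$$c\,\log n\cdot\operatorname{cyc}_\beta\big(2\lceil n^{1/4}\rceil\big)$$
*rounds, even on graphs with $O(n)$ edges.*

We put one cycle instance in each block, so that their answers form the key of the next stage. We may assume $S=T=\lfloor n^{1/40}\rfloor$, and we take
$$L=2\lceil n^{1/4}\rceil,\qquad m=S^2,\qquad W=2L,\qquad\ell=L/2,\qquad h=\lfloor(\log n)/100\rfloor.\tag{2}$$
Then $q=O(n^{4/5})$. So (1) holds if $R\le\log^2n$, and the graph has $O(n)$ edges.

Let $Z$ be a cycle instance on $[L]$. Number its $2L$ directed edges so that $2x-1$ and $2x$ go from $x$ to its smaller and larger neighbor. Let $\sigma_Z$ send each directed edge to the next one along its cycle. Then $\sigma_Z^{L/2}(1)=1$ exactly when $Z$ has two cycles. A block *holds* $Z$ if its secrets encode $\ell$ copies of $\sigma_Z$. We let $\mathcal D_0$ and $\mathcal D_1$ correspond to uniformly random instances with one and two cycles, respectively.

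A real cell may be much longer than the memory of an ordinary machine. Nevertheless, a round can be simulated with constant overhead, because only $S+1$ digit positions matter to each machine.

**Lemma 9.** *Assume (1) and (2), and that there is no DHT. Fix $i<h$, the coins, the pads, the keys and all secrets outside one block of stage $i$. Let that block hold $Z$. Fix $t\le R$ and $\Delta\ge1$, and suppose that $\tau_i\ge t$ for some $Z$.*

*Then an ordinary MPC algorithm with input $Z$ can decide in $O(\Delta)$ rounds whether some test in rounds $t,\dots,t+\Delta$ opens stage $i+1$. It uses $n^{O(1)}$ machines of $\sqrt L$ words. The hidden constants depend only on $C$.*

By Lemma 7, with constant probability some two consecutive stages are opened at most $2R/h$ rounds apart. We simulate only this interval and use it to solve the cycle problem. Together with the upper bounds of [1], we obtain the following.

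**Corollary 10.** *Consider comparison–addition algorithms for SAME-CLUSTER with $S=T=\lfloor n^\epsilon\rfloor$ and a sufficiently large polynomial number of machines. For fixed $\epsilon\in(0,1)$, the round complexity with a DHT is $\Theta(\log n)$. For fixed $\epsilon\in(0,1/40]$, the round complexity without a DHT is $\Theta(\log^2n)$, assuming the non-uniform cycles conjecture.*

Both lower bounds also hold when the input is a metric given by all its distances. Take $U=n^{6h+12}$ in Section 3. The distances are then integer forms of norm at most $n^{6h+13}$, and the proofs apply unchanged.

## References

[1] M. Bateni, S. Behnezhad, M. Derakhshan, M. Hajiaghayi, R. Kiveris, S. Lattanzi, V. Mirrokni. Affinity clustering: Hierarchical clustering at scale. NIPS 2017.

[2] E. Balkanski, Y. Singer. Parallelization does not accelerate convex optimization. arXiv:1808.03880.

[3] M. Bateni, L. Dhulipala, K. Gowda, D. E. Hershkowitz, R. Jayaram, J. Łącki. It's hard to HAC with average linkage! arXiv:2404.14730.

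[4] S. Behnezhad, L. Dhulipala, H. Esfandiari, J. Łącki, V. Mirrokni, W. Schudy. Massively parallel computation via remote memory access. SPAA 2019.

[5] M. Charikar, W. Ma, L.-Y. Tan. New lower bounds for massively parallel computation from query complexity. arXiv:2001.01146.

[6] K.-M. Chung, K.-Y. Ho, X. Sun. On the hardness of massively parallel computation. arXiv:2008.06554.

[7] S. Cook, P. McKenzie. Problems complete for deterministic logarithmic space. J. Algorithms, 1987.

[8] L. Dhulipala, D. Eisenstat, J. Łącki, V. Mirrokni, J. Shi. Hierarchical agglomerative graph clustering in poly-logarithmic depth. NeurIPS 2022.

[9] F. Frei, K. Wada. Efficient circuit simulation in MapReduce. ISAAC 2019.

[10] S. Goldwasser, S. Micali. Probabilistic encryption. JCSS, 1984.

[11] M. Goodrich, N. Sitchinava, Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC 2011.

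[12] K. Mulmuley. Lower bounds in a parallel model without bit operations. SIAM J. Comput., 1999.

[13] D. Nanongkai, M. Scquizzato. Equivalence classes and conditional hardness in massively parallel computations. arXiv:2001.02191.

[14] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.

[15] S. Pettie, V. Ramachandran. A shortest path algorithm for real-weighted undirected graphs. SIAM J. Comput., 2005.

[16] R. Rivest, A. Shamir, D. Wagner. Time-lock puzzles and timed-release crypto. MIT technical report, 1996.

[17] T. Roughgarden, S. Vassilvitskii, J. Wang. Shuffles and circuits. J. ACM, 2018.

[18] G. Yaroslavtsev, A. Vadapalli. Massively parallel algorithms and hardness for single-linkage clustering under $\ell_p$ distances. ICML 2018.

[19] S. Bhore, A. Filtser, E. Oh, H. Shin, H. Singh. Geometric hashing in MPC with applications to clustering and stochastic embeddings. arXiv:2610.21371.

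## A Appendix

### A.1 Section 4

*Proof of Lemma 1.* We describe the graph, prescribe a schedule of picks, and then verify that affinity follows it.

**The graph.** A *timer of delay $\rho$* is a path on the vertices $0,\dots,2^\rho-1$. Vertex $0$ is its *head*. The edge $\{k-1,k\}$ has *level* $j$ if $2^{j-1}$ is the largest power of two dividing $k$, and its weight is then $n^{3(2h+5-j)}$. All delays are at most $2h+1$, so these weights lie between $n^{12}$ and $n^{6h+12}$.

There are two *hubs*, which are timers of delay $2h+1$. We write $A$ and $B$ for the current clusters of the heads of the first and second hub. Put
$$\mu_i=2^{2i-1},\qquad\lambda_i=16^{2i-1}q,\qquad\omega=10n^3.$$
For $i\le h$ we have $W\le\lambda_i\le n$.

Stage $i$ has a *reader* for each gate, which is a timer of delay $2i-1$ and size $\mu_i$. It also has a *station* for each $(a,s,p)\in[m]\times[\ell+1]\times[W]$, which is a timer of delay $2i$ and size $2\mu_i$. The following *links* join the heads of timers. Here $g=(a,s,p,p')$, and timers belong to stage $i$ unless stated otherwise.

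| One end | Other end | Weight |
|---|---|---|
| reader $g$ | station $(a,s,p)$ | $3\omega+y_g$ |
| reader $g$ | station $(a,s+1,p')$ | $\omega+s$ |
| reader $g$ | first hub | $3\omega\lambda_i$ |
| reader $g$, if $i\ge2$ | station $(a',1,1)$ of stage $i-1$, for each $a'\in[m]$ | $\lambda_iz_{g,a'}$ |
| station $(a,\ell+1,p)$ | first hub if $p=1$, second hub otherwise | $n^8$ |

Links in the first four rows weigh at most $n^5$. We will also attach leaves to the hubs by edges of weight $1$. The marked vertices are the head of the first hub and the head of station $(1,1,1)$ of stage $h$.

**The schedule.** A timer is *running* in phase $r$ if its delay is at least $r$. Its *pieces* in that phase are the intervals $[k2^{r-1},(k+1)2^{r-1})$. Each piece is joined to a unique *sibling* piece by an edge of level $r$. We prescribe the following picks.

- **(a)** A cluster containing a piece of a running timer picks the cluster of the sibling piece. In phase 1, each leaf picks its neighbor.
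- **(b)** In phase $2i$, reader $g=(a,s,p,p')$ of stage $i$ picks the head piece of station $(a,s,p)$ if $g$ fires. Otherwise it picks $A$.
- **(c)** In phase $2i+1$, the cluster of station $(a,s,p)$ of stage $i$ picks that of station $(a,s+1,\pi_{a,s}(p))$ if $s\le\ell$. If $s=\ell+1$, it picks $A$ when $p=1$ and $B$ otherwise.

Under this schedule, no cluster starts a phase with two pieces of running timers. The readers of stage $i$ start phase $2i$ as separate clusters. After that phase, each station of stage $i$ with $s\le\ell$ forms a cluster of size $3\mu_i$ with exactly one reader. Each station with $s=\ell+1$ forms a cluster of size $2\mu_i$.

After phase $2i+1$, all of stage $i$ lies in $A\cup B$, and station $(a,1,1)$ lies in $A$ exactly when $u^i_a=1$. Thus the schedule gives every cluster one pick per phase. After phase $2h+1$, it leaves exactly the two clusters $A$ and $B$, with the required answer.

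**The leaves.** In phase $r\ge2$, the number $e_r$ of reader and station vertices that join $A$ does not depend on the program:
$$e_{2i}=m\ell W(W-1)\mu_i,\qquad e_{2i+1}=m(3\ell+2)\mu_i.$$
The second count holds because exactly one route in each block ends at $p=1$. In both cases $e_r\le5q2^{r-1}$.

Attach $32q-2$ leaves to vertex $1$ of the first hub. For $2\le r\le2h+1$, attach $31\cdot32^{r-1}q-2^{r-1}-e_r\ge0$ leaves to its vertex $2^{r-1}$. Under the schedule, $|A|=32^rq$ after phase $r$. In particular,
$$|A|=\lambda_i\mu_i\ \text{ before phase }2i,\qquad|A|=32\lambda_i\mu_i\ \text{ before phase }2i+1.$$
At most $2^{2h+1}+\sum_i5q\mu_i\le32^{2h+1}q$ vertices end outside $A$. We have therefore used at most $64\cdot2^{10h}q$ vertices. Add leaves at the head of the second hub until there are exactly $n$. The bounds on the number of edges and on the norms follow from the construction.

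**Verification.** We use induction on the phase, together with one observation. Suppose that an edge leaving a cluster $X$ is more than $n^2$ times as heavy as every other edge leaving $X$. Then $X$ picks the cluster at its other end. Indeed, the similarity of two clusters is at most the largest weight between them, and at least $1/n^2$ of that weight.

*Case (a).* A leaf has only one edge. A cluster containing a piece has one outgoing timer edge of level $r$. Every other outgoing edge is a timer edge of higher level, a link or a leaf edge, and is lighter by a factor of at least $n^3$. The observation applies.

*Case (b).* Write $\mu=\mu_i$ and $\lambda=\lambda_i$. The similarities of reader $g$ to the head piece of station $(a,s,p)$ and to $A$ are, respectively,
$$\frac{3\omega+y_g}{\mu^2}\qquad\text{and}\qquad\frac{\lambda(3\omega+\langle u^{i-1},z_g\rangle)}{\mu\cdot\lambda\mu}=\frac{3\omega+\langle u^{i-1},z_g\rangle}{\mu^2}.$$
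The reader has at most two other neighbors. The head piece of station $(a,s+1,p')$ has similarity below $2\omega/\mu^2$, and $B$ has similarity at most $\lambda\le n<\omega/(9\mu^2)$. So the reader picks as prescribed.

*Case (c).* For $s=\ell+1$, apply the observation to the link of weight $n^8$. For $s\le\ell$, let $X$ be the cluster of the station. Its similarity to the prescribed cluster is at least $(\omega+s)/(9\mu^2)$. Its other possible neighbors are the following.

- The preceding cluster on its route, if $s>1$, has similarity exactly $(\omega+s-1)/(9\mu^2)$.
- The cluster $B$ and each head piece of a reader of stage $i+1$ have similarity at most $n<\omega/(9\mu^2)$.
- The cluster $A$ receives weight at most $\lambda(3\omega+1)$ from the reader in $X$. It receives at most $W(3\omega+1)+2W\omega$ from the station, through the readers that did not fire. The total is at most $10\lambda\omega$, so
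$$\operatorname{sim}(X,A)\le\frac{10\lambda\omega}{3\mu\cdot32\lambda\mu}<\frac{\omega}{9\mu^2}.$$

Every prescribed pick is therefore the unique maximum. ∎

*Proof of Corollary 2.* Take a polynomial-size threshold circuit of logarithmic depth, together with its input. Arrange it in $h$ layers of a common size $m$, with the input bits in the first layer and the output as node 1 of the last. Let each layer contain the negation of each of its nodes.

At least $k$ of $j$ bits are ones exactly when fewer than $j-k+\frac12$ of their negations are ones. So every node and its negation can be written as a condition $\sum_{a\in I}u_a<\theta$ on the previous layer. Here $\theta\in\mathbb Z+\frac12$ and $|\theta|\le m+1$. In the first layer, use $I=\emptyset$ and $\theta=\pm\frac12$. Divide all conditions by $2^{\lceil\log(m+1)\rceil}$.

Set $W=2$ and $\ell=1$. In block $a$, give the gates with $p=p'$ the condition of node $a$, and give the other two gates the condition of its negation. This valid program evaluates the circuit.

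For $n=64\cdot2^{10h}q$, the graph of Lemma 1 has polynomial size and weights of $O(\log^2n)$ bits. Its edges and weights are given by explicit formulas that can be evaluated in logarithmic space. ∎

### A.2 Section 5.1

A machine *loads* a real cell that predates the current round when it first accesses that cell in the round. For a given machine and round, let $V_j$ be the rational span of the constant form $1$ and the first $j$ forms loaded, where $0\le j\le S$. Every form that the machine tests after load $j$ and before the next load belongs to $V_j$.

*Proof of Lemma 4.* Order the tests by round, then by machine, then by time. If all earlier outcomes coincide in the two runs, then the next test has the same form and hence the same lead. Unless it opens stage $i$, it also has the same outcome. So the first test that opens stage $i$, if there is one, is the same in both runs, and all earlier outcomes coincide. ∎

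*Proof of Lemma 5.* Assign the $j$-th load of each machine in round $t$ to *step* $k=(t-1)S+j\le D$. Call this step *regular* if the following holds for every machine that makes this load and every gate $g$, of stage $i$ say:

> No nonzero vector of $d_g(V_j)$ is orthogonal to all of $v^i_1,\dots,v^i_k$.

Write $v_{\le k}$ for the first $k$ pads of all stages. We prove two claims by induction on $k$. First, whether steps $1,\dots,k$ are all regular is determined by $v_{\le k}$. Second, if they are, then $v_{\le k}$ determines the outcomes of the tests that follow the loads of these steps, up to the machine's next load or the end of the round. Tests made before the first load of a round involve only constants.

Condition on a value of $v_{\le k-1}$ for which the earlier steps are regular. This determines all outcomes in earlier rounds, and each machine's own outcomes before its $j$-th load. Hence it determines each space $V_j$ of step $k$. Whether step $k$ is regular then depends only on the $k$-th pads, which proves the first claim.

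Suppose that step $k$ is regular, and let $F\in V_j$. If $d_g(F)=0$, then the first $D$ digits belonging to $g$ vanish. Otherwise one of the first $k$ of them is nonzero. In both cases $v_{\le k}$ determines the first nonzero digit belonging to $g$, if there is one. It therefore determines the digit at the lead of $F$, which proves the second claim.

We now bound the probability that step $k$ is not regular, under the same conditioning. Fix a machine and a gate. The space $d_g(V_{j-1})$ contains no nonzero vector orthogonal to $v^i_1,\dots,v^i_{k-1}$. This follows from regularity if $j>1$, and the space is zero if $j=1$. It has codimension at most one in $d_g(V_j)$. So the vectors of $d_g(V_j)$ orthogonal to those pads form a space of dimension at most one.

If that space is spanned by $d\ne0$, then $\Pr[\langle d,v^i_k\rangle=0]\le1/M$, as is seen by fixing all but one suitable coordinate of $v^i_k$. A union bound shows that all steps are regular, except with probability at most $DPhq/M\le n^{-2}$.

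Finally, if a test of $F$ opens stage $i$ at gate $g$, then $c_g\ne0$ and $d_g(F)$ is orthogonal to all $D$ pads. Regularity gives $d_g(F)=0$, so $F$ names $\kappa^i$. ∎

*Proof of Lemma 6.* The hint of $\kappa^i$ takes at most $(mM+1)^D$ values. Both the input and the digit map $\phi$ depend on $\kappa^i$ only through the hint. Fix a hint, a round $t$ and a machine. The run with $b^\circ$ is now determined. So are the words and forms at the start of round $t$ in any run that agrees with it.

We claim that the machine has at most $2^S$ possible behaviors in round $t$ as $b$ varies. Let $\Lambda_j$ be the set of leads of forms in $V_j$. For a given space $V_j$, this set does not depend on $b$. By row echelon form, $|\Lambda_j|=\dim\phi(V_j)$. Thus $\Lambda_0=\{0\}$, and each load adds at most one position to the set.

The outcome of a test on $V_j$ depends on $b$ only through the secrets at positions in $\Lambda_j$. We can therefore follow the machine through the round by looking up at most one new secret after each load. This is a binary decision tree of depth at most $S$, which proves the claim.

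Fix one behavior and a gate $g$ of stage $i$. The vectors $(c_g,c'_g)$ of all tested forms lie in a space of dimension at most $S$. Projection onto some set of at most $S$ coordinates is injective on this space. So the space contains at most $2^S$ vectors $(1,-\kappa)$ with $\kappa\in\{0,1\}^m$. Every key named through $g$ gives such a vector.

By (1), the number of exposed keys is at most
$$(mM+1)^D\cdot R\cdot P\cdot2^S\cdot q\cdot2^S=2^{O(S\log^3n)}\le2^{m/2}.\qquad∎$$

*Proof of Lemma 7.* Condition on everything except $u^h$ and the permutations of stage $h$. No key depends on these. By Lemma 4, either $\tau_h\le R$ for all their values, or the output is the same for all their values. In the second case, the output equals $u^h_1$ with probability $1/2$. Since the algorithm succeeds with probability at least $2/3$, we get $\Pr[\tau_h\le R]\ge1/3$.

Now let $i\ge2$, and condition on everything except $u^{i-1}$ and the permutations of stage $i-1$. This fixes all keys except $\kappa^i$, which remains uniform. It also fixes all secrets outside stage $i-1$. Let $b^\circ$ consist of these secrets, completed by $+1$ throughout stage $i-1$. By Lemma 6, $\kappa^i$ is exposed with probability at most $2^{-m/2}$.

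Suppose that $t=\tau_i\le R$ and $\tau_{i-1}\ge t$. By Lemma 4, the actual run agrees before round $t$ with the run on $b^\circ$. If the conclusion of Lemma 5 holds, then the actual run names $\kappa^i$ in round $t$, so $\kappa^i$ is exposed.

Hence, outside an event of probability at most $n^{-2}+h2^{-m/2}\le1/12$, every $i\ge2$ with $\tau_i\le R$ satisfies $\tau_{i-1}<\tau_i$. The lemma follows because $1/3-1/12=1/4$. ∎

*Proof of Theorem 3.* We may assume $R\le\log^2n$. Take $W=2$, $\ell=1$, $m=\lceil n^{1-\delta/2}\rceil$ and $h=\lfloor(\delta/40)\log n\rfloor$. Then $q=4m$ and $2^{10h}\le n^{\delta/4}$, so (1) holds for large $n$. Let $\mathcal D_1$ be the identity and $\mathcal D_0$ the transposition. Lemma 7 gives $R\ge h$. ∎

### A.3 Section 5.2

*Proof of Lemma 9.* By Lemma 4, the words and forms at the start of round $t$ do not depend on $Z$. We build them into the non-uniform algorithm as follows.

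**Representation.** There are $N=1+hq(D+1)=n^{O(1)}$ digit positions. Represent the real cells of a simulated machine by a matrix with $N$ columns. Its rows, at most $S+1$ of them, are the digit vectors of these cells and of the constant $1$. Every entry has $O(\log K)=O(S\log^2n)$ bits. One *helper* machine stores each column, and one *leader* stores the words.

The initial columns are fixed, except that the column at position $o_g+D+1$ is multiplied by $b_g$ when $g$ belongs to the block holding $Z$. We compute $\sigma_Z$ in $O(1)$ rounds by collecting the neighbors of each vertex and exchanging these lists along the edges. This gives the required secrets, which we broadcast to the helpers.

All broadcasts and aggregations use trees of degree $S$. Their depth is $O(\log n/\log S)=O(1)$.

**One round.** Call a column a *pivot* if it is not in the span of the earlier columns. There are at most $S+1$ pivots. The first nonzero entry of any combination of rows lies in a pivot column. Indeed, a combination that vanishes on all earlier columns also vanishes on their span. So the pivot columns and their positions determine the outcome and the lead of every test that the machine can make in this round.

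We find the pivots with a tree whose leaves are the helpers in order of position. Each node concatenates its children's lists and deletes every column spanned by earlier columns in the list. Such a deletion does not change the span of any prefix of the full matrix, so the root obtains exactly the pivots.

A node receives at most $S$ lists, each with at most $(S+1)^2$ entries and $S+1$ positions. This is $O(S^4\log^2n)$ bits, which fits in $S^5\le\sqrt L$ words.

The leader now executes the machine's round on the pivot columns and records whether any test opens stage $i+1$. It broadcasts to its helpers the list of at most $S$ operations performed and the destinations of the outgoing real cells. Each helper applies the operations to its own column, which is correct because $\phi$ is linear. It then sends each outgoing digit to the helper for the same position at the destination. The leaders exchange the words.

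Each message is tagged with its simulated sender and its place in that sender's output, so all helpers order the new rows in the same way. Each helper sends and receives at most $S$ digits.

This restores the representation in $O(1)$ rounds. We repeat it through round $\min(t+\Delta,R)$ and take the OR of the leaders' records. ∎

*Proof of Theorem 8.* We will take $\beta\ge2$, so that $\operatorname{cyc}_\beta(L)=O(\log n)$. By choosing $c$ small, we may therefore assume $R\le\log^2n$. Use the parameters (2) and the hard distribution. Lemma 7 gives $R\ge h$. Put $\Delta=\lfloor2R/h\rfloor$.

**Choosing an interval.** If $\tau_1<\dots<\tau_h\le R$, then some gap $\tau_{i+1}-\tau_i$ is at most $\Delta$. By Lemma 7 and averaging, there are fixed $i<h$ and $t\le R$ for which the event
$$E=\{\tau_i\ge t,\text{ and some test in rounds }t,\dots,t+\Delta\text{ opens stage }i+1\}$$
has probability at least $1/(4hR)\ge1/(4\log^3n)$.

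**Isolating one instance.** For $0\le j\le m$, define experiment $j$ as follows. Sample the hard distribution. Then replace the instances held by the first $j$ blocks of stage $i$ with independent uniform single cycles. Leave all keys unchanged, including $\kappa^{i+1}=u^i$. The resulting program need not be valid, but Lemmas 4–6 do not require validity.

Experiment $0$ is the hard distribution. In experiment $m$, the key $\kappa^{i+1}$ is uniform and independent of the coins, the pads, the other keys and all secrets. Apply Lemma 5, and Lemma 6 for stage $i+1$ with $b^\circ$ equal to the actual secrets. They give
$$\Pr\nolimits_m[E]\le n^{-2}+2^{-m/2}.$$
Since $m\le n^{1/20}$, some $j$ satisfies $\Pr_{j-1}[E]-\Pr_j[E]\ge1/n$.

The coins, the pads, the vectors $u^1,\dots,u^h$ and all instances outside block $j$ of stage $i$ have the same joint distribution in these two experiments. Fix their values so that the difference remains at least $1/n$. We must have $u^i_j=1$, since otherwise the two conditional experiments are identical.

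The event $E$ now depends only on the instance $Z$ in the remaining block. Let $p_1$ and $p_2$ be its probabilities for a uniform instance with one and two cycles, respectively. Then $p_2-p_1\ge1/n$.

**Solving the cycle problem.** Since $p_2>0$, we have $\tau_i\ge t$ for some $Z$, and hence for every $Z$ by Lemma 4. Lemma 9 therefore decides $E$ from $Z$ in $O(\Delta)$ rounds.

Given an arbitrary cycle instance, make $n^3$ copies in $O(1)$ rounds. Relabel each copy by an independent uniform permutation taken from the shared coins. The copies are then independent and uniform among the instances with the same number of cycles.

Decide $E$ for all copies in parallel. Answer "two cycles" if $E$ holds for more than a $(p_1+p_2)/2$ fraction of them, with this threshold built into the algorithm. By Hoeffding's inequality, the error probability is at most $e^{-n/2}$.

This algorithm uses at most $L^\beta$ machines of $\sqrt L$ words, for some $\beta\ge2$ that depends only on $C$. Thus
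$$\operatorname{cyc}_\beta(L)=O(\Delta)=O(R/\log n),$$
which proves the theorem. ∎
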